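\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\title{On Cardinality Constraints in the Transportation Problem With Market Choice: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz states that the polytope of the transportation problem with market choice remains integral under a cardinality constraint if no demand exceeds two. We give a short proof. It rests on one inequality for adjacent vertices, valid for arbitrary demands, which comes from counting the edges of a connected graph. The proof works on the given instance, uses no matching theory, and does not distinguish between demands one and two.
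\end{abstract}

\section{Introduction and Main Result}

\subsection{Transportation Problem with Market Choice}

In the transportation problem with market choice (TPMC)~\cite{DDK15}, each market is either served in full or rejected at a penalty. An instance consists of a bipartite graph $G(V_1\cup V_2,E)$, a capacity $s_i\in\mathbb{N}$ for each supplier $i\in V_1$, and a demand $d_j\in\mathbb{N}$ for each market $j\in V_2$. Write $x_{ij}$ for the amount shipped from $i$ to $j$, and put $z_j=1$ if $j$ is rejected and $z_j=0$ if it is served. The feasible set $X$ consists of all $(x,z)\in\rr_+^{E}\times\{0,1\}^{V_2}$ with
\begin{align}
\sum_{i:(i,j)\in E}x_{ij}&=d_j(1-z_j) &&\forall j\in V_2, \label{demand}\\
\sum_{j:(i,j)\in E}x_{ij}&\le s_i &&\forall i\in V_1. \label{supply}
\end{align}
Minimizing a linear function over $X$ is strongly NP-hard~\cite{DDK15}. Approximation algorithms are given in~\cite{AB}.

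\subsection{Simple TPMC and the Matching Polytope}

An instance is called \emph{simple} if $d_j\le 2$ for all $j\in V_2$. Such instances reduce to weighted matching, so they can be solved in polynomial time~\cite{DDK15}. They also include matching in an arbitrary graph: turn each node into a supplier of capacity one, and each edge into a market of demand two adjacent to its ends~\cite{DDK14}. The theorem below therefore extends the classical fact that a cardinality constraint preserves the integrality of the matching polytope~\cite{Schrijver}. We do not use that fact.

\subsection{Simple TPMC with a Cardinality Constraint: Main Result}

This note gives a new proof of the following result.

\begin{theorem}[\cite{DDK14,WDDK}]\label{main}
Suppose that $d_j\le 2$ for all $j\in V_2$, and let $k\in\{0,\dots,|V_2|\}$. Then
\[
\conv\Big\{(x,z)\in X \,\Big|\, \sum_{j\in V_2}z_j\le k\Big\}
=\Big\{(x,z)\in\conv(X)\,\Big|\,\sum_{j\in V_2}z_j\le k\Big\}.
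\]
The same holds with ``$\ge k$'' or ``$=k$'' in place of ``$\le k$'' on both sides.
\end{theorem}

As noted in~\cite{DDK14}, the theorem and the ellipsoid method give a polynomial algorithm for simple TPMC with a limit on the number of rejected markets. Example~2 of that paper shows that one market of demand three can make the conclusion false.

\section{Proof of Theorem \ref{main}}

The proof in~\cite{DDK14} splits the suppliers into unit copies and builds a conflict graph of full and partial market nodes. A marking algorithm then assembles an exchange between two solutions that changes the number of rejections by exactly one. The journal version with Walter~\cite{WDDK}, which we describe from memory, has a shorter proof. It translates the instance into a matching instance, invokes the adjacency criterion for matchings, and refines that criterion to keep track of the edges that represent rejections.

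We need neither a translation nor an exchange of prescribed size. Any exchange will do, because its only purpose is to show that a certain graph is connected. The ingredients are familiar. Passing to the edges of $\conv(X)$ and exchanging parts of two solutions is the plan of~\cite{DDK14}, which follows~\cite{AMW}. The trails below are the usual decomposition of an integral flow. Deducing connectivity from adjacency is modelled on Chv\'atal's criterion for stable sets~\cite{Chvatal}, and related exchange arguments are used for matroid parity in~\cite{Soto,MSS}.

We use two textbook facts about polytopes.
\begin{enumerate}
\item[(F1)] \emph{The set $\conv(X)$ is a polytope whose vertices are integral points of $X$.} Indeed, for each fixed $z\in\{0,1\}^{V_2}$, the system \eqref{demand}--\eqref{supply}, $x\ge0$, is a transportation system with integral data. Its solution set is bounded and has integral vertices by total unimodularity~\cite{Schrijver}.
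\item[(F2)] \emph{If $P$ is a polytope and $f$ is linear, then each vertex of $P\cap\{f\le k\}$ is a vertex of $P$ or lies on an edge $[p,q]$ of $P$ with $f(p)<k<f(q)$.}
\end{enumerate}

The next proposition places no bound on the demands.

\begin{proposition}\label{key}
Let $(x^1,z^1)$ and $(x^2,z^2)$ be adjacent vertices of $\conv(X)$. Let $W_1$ be the set of markets served only by the first, and $W_2$ the set of markets served only by the second. Then
\begin{equation}\label{count}
|W_1|+|W_2|-1\;\le\;\sum_{j\in W_2}d_j .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $W:=W_1\cup W_2$ is nonempty. By (F1), $x^1$ and $x^2$ are integral. Form a digraph on $V_1\cup V_2$ by drawing, for each $(i,j)\in E$,
\[
x^1_{ij}\text{ arcs from $i$ to $j$}\qquad\text{and}\qquad x^2_{ij}\text{ arcs from $j$ to $i$}.
\]
At each node, form as many disjoint pairs of an entering and a leaving arc as possible. Following the pairs partitions the arcs into directed trails, some of which may be closed.

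Let $H$ be the multigraph on $W$ that has, for each trail from $W_2$ to $W_1$, an edge joining the ends of that trail. Exactly $d_j$ arcs leave a market $j\in W_2$, so $H$ has at most $\sum_{j\in W_2}d_j$ edges. A connected graph on $W$ has at least $|W|-1$ edges, so it suffices to show that $H$ is connected.

Let $K$ be the node set of a component of $H$, and reverse every trail that meets $K$. Let $x^3_{ij}$ and $x^4_{ij}$ be the new numbers of arcs from $i$ to $j$ and from $j$ to $i$. Obtain $z^3$ and $z^4$ from $z^1$ and $z^2$, respectively, by exchanging their coordinates in $K$. Then
\begin{equation}\label{sum}
(x^3,z^3)+(x^4,z^4)=(x^1,z^1)+(x^2,z^2).
\end{equation}
Both new points belong to $X$. To see this, note that the left-hand sides of \eqref{demand} and \eqref{supply} are the in- and out-degrees of the digraph.
\begin{itemize}
\item \emph{Nodes outside $W$.} Every pair still consists of one entering and one leaving arc. Hence both degrees of a node are at least the smaller of its two old degrees. As their sum is unchanged, both are at most the larger. At a supplier $i$ they are therefore at most $s_i$. At a market outside $W$ the old degrees were equal, so they do not change.
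\item \emph{Nodes in $W$.} Before the reversal, no arc enters $W_2$ or leaves $W_1$. So a trail that meets two nodes of $W$ runs from one to the other and gives an edge of $H$. Thus all arcs at $K$ are reversed, and no arc at $W\setminus K$ is. The two degrees of $j\in W$ are therefore exchanged when $z^1_j$ and $z^2_j$ are, and are unchanged otherwise.
\end{itemize}
The segment between $(x^1,z^1)$ and $(x^2,z^2)$ is a face of $\conv(X)$, so by \eqref{sum} it contains $(x^3,z^3)$. Write $z^3=(1-\lambda)z^1+\lambda z^2$. Any coordinate in $K$ gives $\lambda=1$, while a coordinate in $W\setminus K$ would give $\lambda=0$. Hence $K=W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For any two adjacent vertices of $\conv(X)$, taken in either order, \eqref{count} gives
\[
\sum_{j\in V_2}z^2_j-\sum_{j\in V_2}z^1_j\;=\;|W_1|-|W_2|\;\le\;1+\sum_{j\in W_2}(d_j-2)\;\le\;1 .
\]
The two sums on the left are integers, so the integer $k$ cannot lie strictly between them. By (F2), every vertex of $\conv(X)\cap\{\sum_j z_j\le k\}$ is a vertex of $\conv(X)$, and so belongs to $X$. This proves the inclusion $\supseteq$, and $\subseteq$ is immediate.

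For ``$\ge k$'', apply (F2) to $-\sum_j z_j$ and $-k$. For ``$=k$'', the polytope is a face of the one for ``$\le k$'', so its vertices also belong to $X$.
\end{proof}

We close by noting that \eqref{count} is sharp. The construction is a variant of~\cite[Example~2]{DDK14}.

\begin{example}
Take a tree with at least one edge and with colour classes $W_1$ and $W_2$. Make each node a market whose demand is its degree, and each edge a supplier of capacity one adjacent to its two ends. Exactly two points of $X$ exhaust all suppliers: the one serving $W_1$ and the one serving $W_2$. They are therefore adjacent vertices of $\conv(X)$, and both sides of \eqref{count} equal the number of edges of the tree. For the star with three leaves, these vertices reject one and three markets, so the conclusion of Theorem~\ref{main} fails for $k=2$.
\end{example}

\end{document}
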